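# ONE BIT OF MEMORY IN COUNTABLE STATE TOTAL REWARD DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $(X,A(\cdot),p,r)$ be a Markov decision model with a countable state space $X$. The action sets $A(x)$ are nonempty measurable subsets of a measurable space whose points are measurable. The transition probabilities $p(y|x,a)$ and the rewards $r(x,a)\in[-\infty,\infty)$ are measurable in $a$. We write $\Pi$ for the set of all randomized history dependent policies, $S$ for the set of nonrandomized stationary policies, and $f^\pm=\max(\pm f,0)$. The following condition is assumed throughout.

**CONDITION 1.1** (general convergence condition). For every $x\in X$,
$$u^*(x)=\sup_{\pi\in\Pi}\mathbb E^\pi_x\sum_{i\ge0}r^+(x_i,a_i)<\infty .$$

It is enough to require finiteness for each policy separately [10, th. 2.3]. Put
$$w^\pi(x)=\mathbb E^\pi_x\sum_{i\ge0}r(x_i,a_i),\qquad v=\sup_{\pi\in\Pi}w^\pi,\qquad s=\sup_{\phi\in S}w^\phi .$$
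Let $X^{opt}$ and $Z$ be the sets of states at which the first and the second supremum, respectively, are attained. Inequalities between functions are meant at all states, and $\sigma$ *dominates* $\pi$ if $w^\sigma\ge w^\pi$. Set
$$P^af(x)=\sum_y p(y|x,a)f(y),\qquad T^af(x)=r(x,a)+P^af(x).$$

For $X'\subseteq X$, let $K(X')$ consist of the functions $l:X\to[0,\infty)$, with all $P^al$ finite, such that
$$l(x)>0,\qquad l(x)\ge P^al(x)\qquad\text{for } x\notin X',\ a\in A(x).$$
Let $L(f,X')$ consist of those $l\in K(X')$ for which $l\ge f$ outside $X'$.

It is known that $s=v$ if $r\ge0$ [2] or if all action sets are finite [10]. For $r\ge0$, Ornstein [9] obtained stationary policies with $w^\phi\ge(1-\varepsilon)v$. An example of Blackwell [2] shows that $w^\phi\ge v-\varepsilon$ may be impossible, although it is possible in deterministic models with $r\geq 0$ [1]. Rewards of both signs were treated by van der Wal [11, 12] and by Fainberg and Sonin [4]. We quote three results.

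**THEOREM FS** ([4, th. 2.1 and lemma 4.4]). *If $\varepsilon>0$ and $l\in L(s,Z)$, then $w^\phi\ge s-\varepsilon l$ for some $\phi\in S$. Some $\psi\in S$ satisfies $w^\psi=s$ on all of $Z$.*

**THEOREM W** (van der Wal [11]). *If $w^\pi=v$ for some $\pi\in\Pi$, then $w^\phi=v$ for some $\phi\in S$.*

**THEOREM H** (van Hee [6]; see [4, lemma 3.7]). *At each state, the supremum of the returns of nonrandomized Markov policies is $v$.*

Later refinements of theorem FS are surveyed in [5]. By Blackwell's example, none of them can replace $L(s,Z)$ by $K(Z)$.

At a single initial state, a nonrandomized policy with finite memory cannot earn more than $s$ [4, lemma 3.9]. By theorem FS, its advantage over a suitable stationary policy is at most $\varepsilon l$ at every state. But $l$ has to be as large as $s$, so this advantage may be unbounded. We therefore ask: *which functions of the initial state can be guaranteed with a finite memory, and how does the answer depend on the size of the memory?*

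Suppose that the memory may be updated after seeing each transition. We show that the answer is then the same for all finite sizes from two upwards. Every randomized policy with finitely many memory modes at each state is dominated, with no error term, by a nonrandomized policy with one bit. As a consequence, one bit allows $L(s,Z)$ to be replaced by $K(Z)$. In particular it makes the error in Ornstein's theorem additive.

The closest earlier results on memory are those of Kiefer, Mayr, Shirmohammadi and Totzke. They obtained $\varepsilon$-optimal one-bit strategies for Büchi objectives in acyclic models [7], and uniformly $\varepsilon$-optimal ones in reachability games with finite action sets [8]. From them we take the idea of letting a bit choose between the policies of two adjacent finite regions. Their results are approximate and concern bounded payoffs. Here the rewards are unbounded and of both signs, and nothing may be lost at any state.

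**2. Results.** A *controller* has a countable set $Q$ of modes and nonempty subsets $Q(x)\subseteq Q$, $x\in X$. It operates as follows:

- the mode $q_0\in Q(x_0)$ is drawn from a law depending on $x_0$;
- the action $a_n$ is drawn from a law depending on $(x_n,q_n)$;
- the mode $q_{n+1}\in Q(x_{n+1})$ is drawn from a law depending measurably on $(x_n,q_n,a_n,x_{n+1})$.

Conditioning on the history of states and actions turns a controller into a policy. A controller is *locally finite* if every $Q(x)$ is finite. No common bound on these sets is required.

An *automaton* is a nonrandomized controller with $Q(x)=Q$ finite:
$$q_0=\iota(x_0),\qquad a_n=\alpha(x_n,q_n),\qquad q_{n+1}=\mu(x_n,q_n,x_{n+1}).$$
A *one-bit policy* is an automaton with $Q=\{0,1\}$ and $\iota\equiv0$. If $\alpha$ and $\mu$ may also depend on $n$, we speak of a *one-bit Markov policy*.

For a function $f\le u^*$ and a Markov time $\tau\le\infty$, put
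$$w^\pi(x,\tau,f)=\mathbb E^\pi_x\Big[\sum_{i<\tau}r(x_i,a_i)+f(x_\tau)\Big],$$
where $f(x_\tau)=0$ on $\{\tau=\infty\}$. Call $g:X\to[-\infty,\infty)$ *sustainable* if $g\le u^*$ and for each $x$ there is a policy $\pi^x\in\Pi$ such that
$$w^{\pi^x}(x,\tau,g)\ge g(x)\quad\text{for all Markov times }\tau\le\infty. \tag{2.1}$$
The policies $\pi^x$ may use arbitrary memory and need not be related to one another. The main result is the following.

**THEOREM 2.1.** *For $f:X\to[-\infty,\infty)$ the following are equivalent:*

*(a) $w^\sigma\ge f$ for some one-bit policy $\sigma$;*

*(b) $w^\pi\ge f$ for some locally finite controller $\pi$;*

*(c) $f$ has a sustainable majorant.*

*In particular, every locally finite controller is dominated by a one-bit policy.*

**COROLLARY 2.2** (cp. theorem W). *Let $\Delta\subseteq\Pi$ be either*

*(i) a finite set of locally finite controllers, or*

*(ii) a set which contains the continuations of its members after all finite histories, and for which $\sup_{\pi\in\Delta}w^\pi(x)$ is attained at each $x$.*

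*Then a single one-bit policy dominates all members of $\Delta$.*

**PROOF.** In case (i), selecting the best member for the initial state gives a locally finite controller. In case (ii), let $g=\sup_{\Delta}w^\pi$ and let $\pi^x$ attain $g(x)$. Every continuation of $\pi^x$ earns at most $g$, so (2.1) holds. □

The next theorem removes the requirement $l\ge s$ from theorem FS.

**THEOREM 2.3.** *For every $\varepsilon>0$ and $l\in K(Z)$ there is a one-bit policy $\sigma$ with $w^\sigma\ge s-\varepsilon l$.*

**COROLLARY 2.4** (cp. [1, 2, 9]). *Let $\varepsilon>0$. If all action sets are finite, some one-bit policy has $w^\sigma\ge v-\varepsilon$. If $r\ge0$, some one-bit policy has $w^\sigma\ge v-\varepsilon\min(v,1)$.*

**PROOF.** In both cases $s=v$. Take $l=1$ in the first case. In the second, $P^av\le v$ and $\{v=0\}\subseteq Z$, so $\min(v,1)\in K(Z)$. □

Call $x$ a *predecessor* of $y$ if $p(y|x,a)>0$ for some $a\in A(x)$.

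**THEOREM 2.5.** *(i) Every randomized Markov policy is dominated by a one-bit Markov policy.*

*(ii) If each state has finitely many predecessors, then every policy in $\Pi$ is dominated by a one-bit Markov policy.*

*(iii) For every $\varepsilon>0$ and $l\in K(X^{opt})$, some one-bit Markov policy has $w^\sigma\ge v-\varepsilon l$.*

The remaining statements show the limits of these results. The first says that an error function which works for all rewards must majorize a positive excessive function. Given $X,A(\cdot),p$ and $y\in X$, form a model $M_y$ as follows. Add at $y$ actions numbered $n=1,2,\dots$, which pay $1-1/n$ and lead to a new absorbing state. Let all other rewards be zero.

**PROPOSITION 2.6.** *Let $l:X\to(0,\infty)$. Suppose that in each model $M_y$ some locally finite controller has $w^\pi\ge s-l$ on $X$. Then $l\ge l'$ for some $l'\in K(\emptyset)$.*

Next, a clock and randomization cannot replace the bit.

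**PROPOSITION 2.7.** *There is a deterministic model with $0\le r\le1$ and $s=v$, with at most two actions and two predecessors at each state, which has the following property. For certain $\phi_0,\phi_1\in S$, the function $l=v-\max(w^{\phi_0},w^{\phi_1})$ belongs to $K(Z)$, but no randomized Markov policy satisfies $w^\pi\ge v-Cl$ for any constant $C$.*

It is asserted in [4, sections 2 and 5] that in deterministic models stationary policies suffice for the whole class $K(Z)$. Proposition 2.7 shows that this fails in that generality. The example does not concern constant errors. By theorem 2.3, the assertion becomes true, for stochastic models as well, once a bit is allowed.

Finally, it matters that the bit sees the transition and can be rewritten without limit. Call an automaton *state-reading* if $\mu(x,q,y)$ does not depend on $x$.

**THEOREM 2.8.** *There is a model with $r\ge0$, $v<\infty$ and at most two actions at each state, in which $v-w^\pi$ is unbounded*

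*(i) for every state-reading automaton $\pi$;*

*(ii) for every automaton $\pi$ whose number of mode changes is almost surely bounded by a constant independent of the initial state.*

*Moreover, for each $m$ there is a model with a state-reading automaton that is not dominated by any state-reading automaton with $m$ modes.*

Theorem 2.1 is proved in section 4, without using theorems FS, W or H. Section 5 contains its applications and section 6 the examples.

**3. Preliminary results.** Let $\tau_Y=\inf\{n\ge0:x_n\in Y\}$. Write $f_Y$ for the function equal to $f$ on $Y$ and to zero elsewhere. The first two lemmas are standard (cp. [4, section 3]).

**LEMMA 3.1.** *Let $\pi\in\Pi$ and $f\le u^*$, and let $\tau,\tau_n$ be Markov times.*

*(i) $\mathbb E^\pi_x[\sum_{i<\tau}r^+(x_i,a_i)+u^*(x_\tau)]\le u^*(x)$. Hence $w^\pi(x,\tau,f)$ is well defined and is at most $u^*(x)$.*

*(ii) If $\tau_n\uparrow\infty$, then $w^\pi(x,\tau_n,0)\to w^\pi(x)$.*

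*(iii) If $\mathbb E^\pi_x[|f(x_n)|;\tau>n]\to0$, then $w^\pi(x,\tau\wedge n,f)\to w^\pi(x,\tau,f)$.*

**PROOF.** For (i), switch at time $\tau$ to a policy that is nearly optimal from $x_\tau$ for the reward $r^+$. For (ii) and (iii), apply monotone convergence separately to the positive and the negative terms. The positive terms have finite expectation by (i). □

**LEMMA 3.2.** *Let $g\le u^*$, $Y\subseteq X$ and $V(x)=\sup_\pi w^\pi(x,\tau_Y,g)$. Then $V\le u^*$, $V=g$ on $Y$, and for every $\pi$ and every Markov time $\tau\le\tau_Y$,*
$$w^\pi(x,\tau_Y,g)\le w^\pi(x,\tau,V)\le V(x).$$
*In particular, $T^aV\le V$ outside $Y$.*

**PROOF.** The first two assertions follow from lemma 3.1(i) and the definition. The continuation of $\pi$ after $\tau$ earns at most $V(x_\tau)$ in the stopped problem, which gives the left inequality. Replacing this continuation by a nearly optimal one gives the right inequality. □

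**LEMMA 3.3.** *For a locally finite controller $\pi$, let $w(x,q)$ be the return from state $x$ and mode $q$. Then $g(x)=\max_{q\in Q(x)}w(x,q)$ is a sustainable majorant of $w^\pi$.*

**PROOF.** Clearly $w^\pi\le g\le u^*$. Let $\pi^x$ be the controller started at $x$ in a maximizing mode. By the strong Markov property,
$$g(x)=\mathbb E\Big[\sum_{i<\tau}r(x_i,a_i)+w(x_\tau,q_\tau)1_{\{\tau<\infty\}}\Big]\le w^{\pi^x}(x,\tau,g).\qquad\square$$

**4. The proof of theorem 2.1.** The implication (a)⇒(b) is trivial, and (b)⇒(c) is lemma 3.3. Fix a sustainable function $g$ and put $N=\{x:g(x)\le0\}$. We must construct a one-bit policy with $w^\sigma\ge g$.

There are three stages. First we find stationary policies on finite sets which preserve $g$ without any loss (lemmas 4.1 and 4.2). Then we show that a succession of such policies actually collects $g$ (lemma 4.3). Finally we implement the succession with one bit. The separate treatment of $N$ follows van der Wal [11], and the use of discounting to force progress goes back to [2, 9].

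In the next two lemmas $Y\supseteq N$ is fixed and $V$ is as in lemma 3.2. By (2.1), $V\ge g>0$ outside $Y$. The states at which no approximation is affordable form the set
$$F=\{x\notin Y:V(x)=g(x)\}.$$
Put $A'(x)=A(x)$ for $x\notin F$, and
$$A'(x)=\{a\in A(x):\ T^ag(x)=g(x),\ p(F\cup Y|x,a)=1\}\quad\text{for }x\in F.$$

**LEMMA 4.1.** *The sets $A'(x)$ are nonempty. The supremum defining $V(x)$ is unchanged if only policies with $a_n\in A'(x_n)$ almost surely on $\{n<\tau_Y\}$ are admitted.*

**PROOF.** Let $x\in F$ and $\pi=\pi^x$. For each $n$, by (2.1) and lemma 3.2,
$$g(x)\le w^\pi(x,\tau_Y\wedge n,g)\le w^\pi(x,\tau_Y\wedge n,V)\le V(x)=g(x).$$
All these quantities are therefore equal and finite. Since $g\le V$, it follows that $x_n\in F$ almost surely on $\{n<\tau_Y\}$. Applying this at time $n+1$ gives $p(F\cup Y|x_n,a_n)=1$ on the same event.

Subtracting the equalities for $n$ and $n+1$ gives
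$$\mathbb E^\pi_x[T^{a_n}V(x_n)-V(x_n);\,n<\tau_Y]=0 .$$
The integrand is nonpositive, so it vanishes almost surely. Since $V=g$ on $F\cup Y$, we obtain $a_n\in A'(x_n)$. Thus $A'(x)\neq\emptyset$, and $\pi^x$ is admitted and attains $V(x)$.

Now take any initial state $x$ and any policy $\pi$. Follow $\pi$ until $F\cup Y$ is reached, and switch to $\pi^y$ if it is reached at $y\in F$. The new policy is admitted. In the stopped problem it earns $w^\pi(x,\tau_{F\cup Y},V)$, which is at least $w^\pi(x,\tau_Y,g)$. □

**LEMMA 4.2.** *Let $R\subseteq X\setminus Y$ be finite and nonempty, and let $\delta>0$. There are $\phi\in S$ and a finite set $D$, with $R\subseteq D\subseteq X\setminus Y$, such that for each $x\in R$ the exit time $\tau$ from $D$ is $\mathbb P^\phi_x$-almost surely finite and*

*(a) $w^\phi(x,\tau,g)\ge g(x)$;*

*(b) $w^\phi(x,\tau,g_Y)\ge g(x)-\delta$.*

**PROOF.** Decrease $\delta$ so that $\delta\le g$ on $R$ and $\delta\le V-g$ on $R\setminus F$.

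For $0<\beta<1$ put $U_0=g_Y$. Define $U_{n+1}=g$ on $Y$ and
$$U_{n+1}(x)=\max\Big\{0,\ \beta\sup_{a\in A'(x)}T^aU_n(x)\Big\},\qquad x\notin Y.$$
The sequence increases. It is bounded by $V$, because $T^aV\le V$ and $V>0$ outside $Y$. By monotone convergence its limit $U$ satisfies
$$U(x)=\max\Big\{0,\ \beta\sup_{a\in A'(x)}T^aU(x)\Big\},\qquad x\notin Y. \tag{4.1}$$

Let $\pi$ be admitted in the sense of lemma 4.1, and let $t=\tau_Y\wedge n$. From (4.1) and $U\ge g_Y$ we get
$$U(x)\ge\mathbb E^\pi_x\Big[\sum_{i<t}\beta^{i+1}r(x_i,a_i)+\beta^tg_Y(x_t)\Big].$$
As $\beta\uparrow1$ and then $n\to\infty$, the right side tends to $w^\pi(x,\tau_Y,g)$ by monotone convergence and lemma 3.1(iii). By lemma 4.1 we can therefore fix $\beta$ so that
$$U\ge V-\delta/2\quad\text{on }R. \tag{4.2}$$

The set $C=\{x\notin Y:U(x)>0\}$ contains $R$, and $U=g_Y$ outside $C$. Since $1/\beta>2-\beta$, equation (4.1) yields $\phi\in S$ such that
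$$\phi(x)\in A'(x),\qquad T^{\phi(x)}U(x)\ge(2-\beta)U(x),\qquad x\in C.$$
If $\theta$ is the exit time from any subset of $C$, induction on $n$ and lemma 3.1(i) give
$$U(x)+(1-\beta)\,\mathbb E^\phi_x\sum_{i<\theta\wedge n}U(x_i)\le w^\phi(x,\theta\wedge n,U)\le u^*(x),\qquad x\in C. \tag{4.3}$$

Let $\zeta$ be the exit time from $C$. By (4.3), $\mathbb E^\phi_x\sum_{i<\zeta}U(x_i)<\infty$ for $x\in C$. Hence there is a finite set $D$, with $R\subseteq D\subseteq C$, such that
$$\mathbb E^\phi_x\sum_{i<\zeta}U(x_i)1_{\{x_i\notin D\}}\le\delta/2,\qquad x\in R. \tag{4.4}$$

Fix $x\in R$. Since $\min_DU>0$, the exit time $\tau$ from $D$ has finite expectation. By (4.3) and lemma 3.1(iii), $w^\phi(x,\tau,U)\ge U(x)$. The values $U(x_\tau)$ and $g_Y(x_\tau)$ differ only if $x_\tau\in C\setminus D$, and then their difference is one of the terms in (4.4). With (4.2) this gives
$$w^\phi(x,\tau,g_Y)\ge U(x)-\delta/2\ge V(x)-\delta .$$
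This proves (b). It also proves (a) for $x\in R\setminus F$, since $g\ge g_Y$ and $V(x)-\delta\ge g(x)$.

If $x\in R\cap F$, the definition of $A'$ shows that before time $\tau$ the process stays in $F$ and uses only actions with $T^ag=g$. Hence $w^\phi(x,\tau\wedge n,g)=g(x)$ for all $n$, and (a) follows from lemma 3.1(iii). □

Inequality (a) can be iterated without loss, but it does not prevent the reward from being postponed forever. Inequality (b) limits the postponement but contains an error. The next lemma shows that when both hold, these errors do not accumulate.

**LEMMA 4.3.** *Let a countable set be partitioned into finitely or countably many sets $R_1,R_2,\dots$. Let $\Gamma=\Gamma_\downarrow+\Gamma_\uparrow$ be a sum of nonnegative matrices on it, where $\Gamma_\downarrow(x,y)=0$ whenever $x\in R_k$, $y\in R_j$ and $j\ge k$. Let $g>0$ and $b$ be real functions such that $\sup_n\Gamma^ng$ and $\sum_n\Gamma^nb^+$ are finite at each point. Suppose that for every $k$*
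$$b+\Gamma g\ge g,\qquad b+\Gamma_\downarrow g\ge(1-2^{-k-1})g\qquad\text{on }R_k. \tag{4.5}$$
*Then $\sum_{n\ge0}\Gamma^n|b|<\infty$ and $\sum_{n\ge0}\Gamma^nb\ge g$.*

**PROOF.** Put $e=b+\Gamma g-g\ge0$ and $c=e+|b|$. Telescoping the identity $e+b^-+g=b^++\Gamma g$ gives
$$\sum_{i<n}\Gamma^i(e+b^-)\le\sum_{i<n}\Gamma^ib^++\Gamma^ng .$$
Thus $\sum_n\Gamma^nc<\infty$.

Let $G=\sum_{n\ge0}\Gamma_\downarrow^n$ and $\Lambda=G\Gamma_\uparrow$. Expand the powers of $\Gamma$ and group the products by the number of factors $\Gamma_\uparrow$. This gives
$$\sum_{m\ge0}\Lambda^mG=\sum_{n\ge0}\Gamma^n,\qquad\text{so}\qquad\sum_{m\ge0}\Lambda^mGc<\infty . \tag{4.6}$$

We claim that for each $k$
$$G(g1_{R_k})\le g+Gc. \tag{4.7}$$
On $R_j$ the left side is zero if $j<k$, and equals $g$ if $j=k$. For $j>k$ use induction on $j$ and the bound $\Gamma_\downarrow g\le\Gamma g\le g+c$. On $R_j$,
$$G(g1_{R_k})=\Gamma_\downarrow G(g1_{R_k})\le\Gamma_\downarrow g+\Gamma_\downarrow Gc\le g+c+\Gamma_\downarrow Gc=g+Gc .$$

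The second inequality in (4.5) says that $\Gamma_\uparrow g\le e+2^{-k-1}g$ on $R_k$. Hence by (4.7),
$$\Lambda g\le Ge+\tfrac12(g+Gc)\le\tfrac12g+2Gc .$$
It follows that $\Lambda^{m+1}g\le\frac12\Lambda^mg+2\Lambda^mGc$. By (4.6), $\Lambda^mg\to0$ pointwise.

Finally, $g\le b+\Gamma_\uparrow g+\Gamma_\downarrow g$, and the rows of $\Gamma_\downarrow^k$ indexed by $R_k$ vanish. Iteration gives $g\le Gb+\Lambda g$, and then
$$g\le\sum_{i<m}\Lambda^iGb+\Lambda^mg .$$
Let $m\to\infty$ and use (4.6). □

**THE PROOF OF (c)⇒(a).** Taking $\tau\equiv1$ in (2.1) shows that at each state some action satisfies $T^ag(x)\ge g(x)$. Let $\phi_0\in S$ select such actions.

Enumerate $X\setminus N$. If this set is not empty, put $Y_1=N$ and let $R_1$ consist of its first element. Given $Y_k$ and $R_k$, apply lemma 4.2 with $\delta=2^{-k-1}\min_{R_k}g$. This gives $\phi_k$, a set $D_k$ and its exit time $\tau_k$. Put $Y_{k+1}=Y_k\cup R_k$. If $Y_{k+1}=X$, stop; in that case $D_k=R_k$. Otherwise let $R_{k+1}$ consist of $D_k\setminus R_k$ and the first state outside $Y_{k+1}$. The finite sets $R_k$ partition $X\setminus N$, and
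$$R_k\subseteq D_k\subseteq R_k\cup R_{k+1}.$$

Define a one-bit policy $\sigma$ as follows. If $x\in R_k$ and $j=k-q\ge1$, put
$$\alpha(x,q)=\phi_j(x),\qquad\mu(x,q,y)=1_{\{y\in D_j\setminus R_j\}}.$$
In all other cases put $\alpha(x,q)=\phi_0(x)$ and $\mu(x,q,y)=0$.

Started in $R_k$ with bit $0$, the policy follows $\phi_k$ until it leaves $D_k$. During this time the bit is $0$ in $R_k$ and $1$ in $D_k\setminus R_k$. At the exit the bit is $0$, so $\sigma$ starts afresh. Call such a stretch an *episode*. Episodes have positive and almost surely finite lengths, so they partition the time interval $[0,\tau_N)$.

For $x\in R_k$ and $y\notin N$ put
$$\Gamma(x,y)=\mathbb P^{\phi_k}_x(x_{\tau_k}=y),\qquad b(x)=w^{\phi_k}(x,\tau_k,g_N).$$
Let $\Gamma_\downarrow(x,y)=\Gamma(x,y)1_{\{y\in Y_k\}}$ and $\Gamma_\uparrow=\Gamma-\Gamma_\downarrow$. Then (a) and (b) of lemma 4.2 give (4.5).

Lemma 3.1(i), applied at the end of the $n$-th episode, gives $\Gamma^ng\le u^*$. Since $g_N\le0$, we also have $\sum_n\Gamma^nb^+\le u^*$. These bounds and (4.5) show that $b$ is finite. Summing over episodes and using lemma 4.3, we obtain
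$$w^\sigma(x,\tau_N,g)=\sum_{n\ge0}\Gamma^nb(x)\ge g(x),\qquad x\notin N. \tag{4.8}$$

Let $\nu_n\le\infty$ be the time of the $n$-th visit to $N$ after time $0$. From a state of $N$ the policy makes one step with $T^ag\ge g$ and then starts afresh. Together with (4.8), this gives $w^\sigma(x,\nu_1,g)\ge g(x)$ for all $x\in X$. The bit is $0$ at every visit to $N$, so by induction $w^\sigma(x,\nu_n,g)\ge g(x)$. Since $g\le0$ on $N$,
$$w^\sigma(x,\nu_n,0)\ge g(x).$$
Lemma 3.1(ii) now gives $w^\sigma\ge g$. □

**REMARK 4.4.** If $X\setminus N$ is finite, it can be taken as $R_1$, and then $\sigma$ is stationary. Thus the bit is unnecessary in theorem 2.1 when $X$ is finite or $r\le0$.

**5. The proofs of theorems 2.3 and 2.5.** By theorem 2.1, it is enough to construct locally finite controllers.

**THE PROOF OF THEOREM 2.3.** Setting $l=0$ on $Z$ keeps $l$ in $K(Z)$, so we assume this. Enumerate $X\setminus Z$ as $z_1,z_2,\dots$. Put $i(z_k)=k$, and $i(x)=0$ for $x\in Z$. Let $\psi_0$ be the policy $\psi$ of theorem FS. For $k\ge1$ choose $\psi_k\in S$ with
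$$w^{\psi_k}(z_k)\ge s(z_k)-\varepsilon2^{-k}l(z_k).$$

Let $\pi$ remember the smallest index seen so far:
$$q_n=\min_{m\le n}i(x_m),\qquad a_n=\psi_{q_n}(x_n).$$
This controller is locally finite, with $Q(x)=\{0,\dots,i(x)\}$. We show by induction on $i(x)$ (cp. [4, lemma 4.2]) that
$$w^\pi(x)\ge s(x)-\varepsilon(1-2^{-i(x)})l(x).$$

This holds on $Z$. Let $x=z_k$, and let $\tau$ be the first time that $i(x_n)<k$. Before $\tau$ the controller follows $\psi_k$ and stays outside $Z$, so $\mathbb E^{\psi_k}_xl(x_\tau)\le l(x)$. At time $\tau$ it starts afresh. By the induction hypothesis and $s\ge w^{\psi_k}$,
$$\begin{aligned}w^\pi(x)=w^{\psi_k}(x,\tau,w^\pi)&\ge w^{\psi_k}(x,\tau,s)-\varepsilon(1-2^{1-k})l(x)\\&\ge w^{\psi_k}(x)-\varepsilon(1-2^{1-k})l(x)\\&\ge s(x)-\varepsilon(1-2^{-k})l(x).\end{aligned}$$
It remains to apply theorem 2.1. □

**THE PROOF OF THEOREM 2.5.** Consider the model on $X\times\{0,1,\dots\}$ whose second coordinate counts time. It satisfies condition 1.1. A one-bit policy in this model, started at the states $(x,0)$, is a one-bit Markov policy in the original model.

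(i) A randomized Markov policy is a controller with one mode in the new model, so theorem 2.1 applies.

(ii) Fix $\pi\in\Pi$. Let $Q(y,t)$ consist of a dummy mode and of the states from which $y$ can be reached in exactly $t$ steps. This set is finite. From $(x,0)$, start in mode $x$ and keep it. At $(y,t)$ in mode $x$, draw the action from the conditional law of $a_t$ given $x_t=y$ under $\mathbb P^\pi_x$. Make all unspecified choices arbitrarily.

By induction on $t$, as in Derman and Strauch [3], the pair $(x_t,a_t)$ has the same law as under $\mathbb P^\pi_x$. The controller therefore earns $w^\pi(x)$ from $(x,0)$, and theorem 2.1 applies.

(iii) By theorem H, the stationary value of the new model at $(x,t)$ is $v(x)$. In view of theorem 2.3, it suffices to show that this value is attained by a stationary policy whenever $x\in X^{opt}$. This is trivial if $v(x)=-\infty$.

Let $X'=X^{opt}\cap\{v>-\infty\}$. If a policy is optimal at $x\in X'$, then almost all its continuations are optimal and have finite return. It therefore stays in $X'$ and uses only actions with $r>-\infty$ and $p(X'|\cdot,a)=1$. The model restricted to these states and actions has value $v$ and has an optimal policy. By theorem W it has a stationary optimal policy. □

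**6. Examples.**

**THE PROOF OF PROPOSITION 2.6.** Let $H_y(x)=\sup_\pi\mathbb P^\pi_x(\tau_{\{y\}}<\infty)$ in the original model. Then $P^aH_y\le H_y\le1$ and $H_y(y)=1$. In $M_y$ the rewards are nonnegative, so $s=v=H_y$ on $X$.

Every policy in $M_y$ earns less than $1$. The given controller has finitely many modes at $y$, so in all of them it earns at most $1-\eta_y$ for some $\eta_y>0$. Hence $w^\pi\le(1-\eta_y)H_y$, and therefore $l\ge\eta_yH_y$. Take $l'=\sum_yc_y\eta_yH_y$, where $c_y>0$ and $\sum_yc_y=1$. □

**THE PROOF OF PROPOSITION 2.7.** The states are the pairs $(n,j)$ with $n\ge1$ and $j\ge-1$. The states $(n,-1)$ are absorbing, and for $j\ge1$ the state $(n,j)$ leads to $(n,j-1)$. At $(n,0)$ one may move to $(n+1,0)$ or stop. Stopping pays $1-2^{-n^2}$ and leads to $(n,-1)$. All other rewards are zero.

Then $Z$ is the set of absorbing states, and $s=v=1$ elsewhere. Let $\phi_i$ stop exactly when $n\equiv i\pmod 2$. We have $l=0$ on $Z$ and $l(n,j)=2^{-(n+1)^2}$ for $j\ge0$. Thus $l\in K(Z)$.

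Suppose that a randomized Markov policy satisfies $w^\pi\ge v-Cl$. Let $\kappa(n,t)$ be its probability of stopping at $(n,0)$ at time $t$. From the initial state $(n,t)$ it loses at least $\kappa(n,t)2^{-n^2}$, so $\kappa(n,t)\le C2^{-2n-1}$. Therefore
$$w^\pi(n,0)\le C\sum_{m\ge n}2^{-2m-1}\to0,$$
whereas $(v-Cl)(n,0)\to1$. This is a contradiction. □

**THE PROOF OF THEOREM 2.8.** We stack copies of a variant of Blackwell's example [2]. Let $X_0=\{o\}$, where $o$ is absorbing with reward zero, and put $h(o)=0$.

To obtain $X_{d+1}$, add to $X_d$, for each nonempty finite $B\subseteq X_d$, a *ladder over $B$*. It consists of new states $z_1,z_2,\dots$, said to have level $d+1$. Put $h(z_n)=\bar h(B)+2^n$, where $\bar h(B)$ is the average of $h$ over $B$. There are two actions at $z_n$:

- *stop* pays $h(z_n)-n$ and leads to $o$;
- *go* pays nothing, and leads to $z_{n+1}$ with probability $1/2$ and to each $y\in B$ with probability $1/(2|B|)$.

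Let $X=\bigcup_dX_d$. Since $r\ge0$, $h\ge0$ and $T^ah\le h$, we have $u^*=v\le h$. In fact $v=h$, by induction on the level. Indeed, go from $z_n$ until $z_m$ and stop there, playing nearly optimally after a fall to $B$. The return is arbitrarily close to $h(z_n)-m2^{n-m}$, and $m$ is arbitrary.

For an automaton, let $\rho(x,q)=h(x)-w(x,q)\ge0$ be its loss from state $x$ and mode $q$. If it stops at $(z_n,q)$, then $\rho(z_n,q)=n$. If it goes, then
$$\rho(z_n,q)=\tfrac12\rho\big(z_{n+1},\mu(z_n,q,z_{n+1})\big)+\frac1{2|B|}\sum_{y\in B}\rho\big(y,\mu(z_n,q,y)\big). \tag{6.1}$$

The *climb* from $(z_n,q)$ is the sequence of pairs $(z_m,q_m)$, $m\ge n$, visited when no fall occurs. It ends if the automaton stops. We have:
$$\text{every climb from }z_n\text{ contains a pair with }\rho\ge n. \tag{6.2}$$
If the climb ends, take its last pair. Otherwise $w(z_n,q)\le\bar h(B)$, so $\rho(z_n,q)\ge2^n$.

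(i) Consider a state-reading automaton with $k-1$ modes, and write its update as $\mu(q,y)$. Add a mode $*$ with $\mu(*,y)=\iota(y)$, and put $\tilde\rho(q,y)=\rho(y,\mu(q,y))$. We show that the loss $\tilde\rho(*,\cdot)$ is unbounded already on $X_k$.

Suppose it is bounded there. Let $G_d$ be the set of modes $q$ for which $\tilde\rho(q,\cdot)$ is bounded on $X_d$. The sets $G_0\supseteq\dots\supseteq G_k$ contain $*$ and have at most $k$ elements. Hence $G_d=G_{d+1}$ for some $d<k$. Let $C$ bound $\tilde\rho$ on $G_d\times X_{d+1}$.

For each $q\notin G_d$ choose $y_q\in X_d$ with $\tilde\rho(q,y_q)>2kC$. Let $B$ consist of $o$ and these states, so that $|B|\le k$. Start the automaton at $z_n$, $n>C$, on the ladder of level $d+1$ over $B$, and put $q_{n-1}=*$.

If $q_{m-1}\in G_d$, then $\rho(z_m,q_m)\le C$, and so the automaton goes at $z_m$. By (6.1), $\tilde\rho(q_m,y)\le2kC$ for all $y\in B$. This forces $q_m\in G_d$. Thus $\rho\le C$ along the whole climb, contrary to (6.2).

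(ii) Fix an automaton with $k$ modes. Let $J(x,q)$ be the supremum of the number of mode changes along finite paths of positive probability from $(x,q)$. Call a state $y$ *$(j,C)$-bad* if $\rho(y,q)>C$ for every $q$ with $J(y,q)\le j$. It suffices to show that $(j,C)$-bad states exist for all $j$ and all $C>0$. We use induction on $j$; the case $j=-1$ is vacuous.

Put $C'=2kC$. Take a $(j-1,4C')$-bad state $y_*$ and a ladder over $\{y_*\}$. Call its states $z_m$ with $m>2C'$ *high*. Stopping at a high state loses more than $2C'$, so by (6.1) every high state is $(j-1,2C')$-bad.

For each mode $q$ there is a high state $y_q$ such that
$$J(y_q,q)>j\quad\text{or}\quad\rho(y_q,q)>C'. \tag{6.3}$$
Suppose not, and consider a climb from a high state in mode $q$. By (6.2) the mode must change during this climb. By (6.1), the first change produces a pair with $J\le j-1$ and $\rho\le2C'$ at a high state. This is impossible.

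Now take a state $z=z_n$, $n>C$, on a ladder over $\{y_q:q\in Q\}$. Suppose that $J(z,q)\le j$ and $\rho(z,q)\le C$. Then the automaton goes. By (6.1), the mode $q'=\mu(z,q,y_q)$ satisfies $\rho(y_q,q')\le C'$, and clearly $J(y_q,q')\le j$. If $q'=q$, this contradicts (6.3). If $q'\ne q$, then $J(y_q,q')\le j-1$, which is impossible since $y_q$ is $(j-1,2C')$-bad. Hence $z$ is $(j,C)$-bad.

For the last assertion, restrict the model to $X_{m+1}$. By the proof of (i), every state-reading automaton with $m$ modes has unbounded loss there. Consider the state-reading automaton that stores the current level and a flag. The flag is cleared at the start and whenever the level changes. It is then set if the current state is $z_n$ with $n=4^i$ for some $i\ge0$. The automaton stops at $z_n$ if the flag is set and $n=2\cdot4^i$ for some $i\geq0$.

After entering a ladder at $z_n$, this automaton either falls or stops at $z_{2t}$, where $t$ is the least power of $4$ with $t\ge n$. The loss on that ladder is $2t\,2^{n-2t}\le1$. By induction on the level, its total loss is at most $m+1$. It is therefore not dominated by any state-reading automaton with $m$ modes. □
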